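# Nearly tight pivot bounds for the primal monotonic build-up simplex algorithm on maximum flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal monotonic build-up simplex algorithm (MBU SA) is a pivot method in which a dual feasible variable never becomes infeasible. Illés and Molnár-Szipai gave a variant that solves a maximum flow problem with $n$ nodes and $m$ arcs in at most $2nm^2$ pivots.

We give a strongly polynomial variant that needs at most $nm+14n^2\log_2 n$ pivots from any primal feasible basis of a network with finite bounds. Its pivot rule uses auxiliary maximum flow computations. We also construct networks and starting bases from which every run of the MBU SA needs $\Omega(nm)$ pivots. In the worst case over starting bases, the best variant therefore takes $\Theta(nm)$ pivots for $n\log n\le m\le n^2$. For sparser networks the two bounds differ by a factor of $O(\log n)$.

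**Keywords:** maximum flow problem; pivot algorithm; MBU algorithm; lower bound

## 1. Introduction

The maximum flow problem (MFP) is a linear program whose bases are spanning trees, which makes it a natural setting for comparing pivot algorithms (see [1, 6]). Goldfarb and Hao [9] solved it with at most $nm$ primal simplex pivots, where $n$ and $m$ are the numbers of nodes and arcs. Armstrong, Chen, Goldfarb and Jin [3] obtained $2nm$ pivots for the dual simplex method. Both results rely on distance labels.

The monotonic build-up simplex algorithm of Anstreicher and Terlaky [2] passes through bases that are neither primal nor dual feasible. It selects a dual infeasible *driving variable* and pivots until that variable becomes feasible, without creating any new dual infeasibility. Illés and Molnár-Szipai [10] proved that a labelling variant solves the MFP in at most $2nm^2$ pivots. To our knowledge this is the best published bound for the algorithm. It exceeds the primal and dual bounds by a factor of order $m$.

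Another line of work steers the pivots with a solution computed in advance. Borgwardt, De Loera and Finhold [4] use a target tree to prove the Hirsch bound for network flow polytopes, by a walk that is not tied to an objective function. Kukharenko and Sanità [11] use an improving direction to limit the number of degenerate simplex pivots. We borrow the idea of a target from these works. Their pivot sequences cannot be used here, as they need not obey the ratio tests of the MBU SA.

We prove the following for networks with finite bounds.

- From any primal feasible basis, and for any order of the driving variables fixed in advance, a variant of the MBU SA needs at most $nm+14n^2\log_2 n$ pivots (Theorem 1).
- For every order of magnitude of $m$ between $n$ and $n^2$, there is a network and a starting basis from which the MBU SA needs $\Omega(nm)$ pivots, however it chooses the driving, entering and leaving variables (Theorem 2).

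Our variant runs in strongly polynomial time, but it calls a maximum flow subroutine. It is therefore a result on the number of pivots, and not a faster way to compute a maximum flow. With distance labels alone we obtain the intermediate bound $n^2m$ (Proposition 1).

Section 2 recalls the MBU SA and describes our variant. Section 3 compares it with the labelling approach. Sections 4 and 5 prove the upper and the lower bound, and Section 6 lists the remaining questions.

## 2. Preliminaries

Let $G=(V,E)$ be a connected loopless directed graph with source $s$, sink $t$ and finite bounds $l_e\le u_e$. We add an unbounded return arc $(t,s)$, which is not counted in $E$. A *flow* $\mathbf x$ satisfies conservation at every node, and it is *feasible* if it respects the bounds. The MFP asks for a feasible flow maximizing $x_{t,s}$.

Each arc $e=(v,w)\in E$ has two *darts*. The dart $v\to w$ has residual capacity $u_e-x_e$, and the dart $w\to v$ has residual capacity $x_e-l_e$. A dart is *saturated* if its residual capacity is zero.

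A basis is a spanning tree containing $(t,s)$, together with a bound assigned to each nonbasic arc. The *open dart* of a nonbasic arc is the one leading away from this bound. The basic arcs of $E$ form a forest $T$ with two components, on node sets $S\ni s$ and $Z\ni t$. A nonbasic arc is dual infeasible exactly if its open dart leads from $S$ to $Z$. Arcs inside $S$ or inside $Z$ have reduced cost zero.

In these terms the MBU SA works as follows (see [10, Section 2]).

**Step 1:** Take a primal feasible basis.

**Step 2:** If no arc is dual infeasible, stop. Otherwise choose such an arc as the *driving arc* $p^*$. Let $g\to h$ be its open dart.

**Step 3:** Let $C$ be the cycle formed by the tree path from $s$ to $g$, the dart $g\to h$, the tree path from $h$ to $t$, and $(t,s)$. Among the darts of $C$ with nonnegative residual capacity in the basic solution, choose one with the least residual capacity $\delta$. Its arc $q$ is the *leaving arc*, and it is assigned the bound that saturates this dart. If $q=p^*$, then $p^*$ *flips* to its opposite bound and we go to Step 2. A flip counts as a pivot.

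**Step 4:** If $q$ lies in $S$, let $U$ be the component of $T-q$ containing $g$. The *candidates* are the nonbasic arcs whose open dart leads from $S\setminus U$ to $U$. If $q$ lies in $Z$, let $U$ be the component containing $h$; the candidates then lead from $U$ to $Z\setminus U$. If there is a candidate, one of them replaces $q$ and we go to Step 3. Otherwise $p^*$ replaces $q$, so $U$ changes sides, and we go to Step 2.

The pivots belonging to one driving arc form a *phase*. At the start of a phase let $\kappa=u_{p^*}-l_{p^*}$. Let $\sigma$ be the largest additional amount that can be sent from $s$ to $g$ inside $S$, and $\tau$ the largest that can be sent from $h$ to $t$ inside $Z$. We put $\sigma=\infty$ if $g=s$, and $\tau=\infty$ if $h=t$.

The basic solution $\overline{\mathbf x}$ may become infeasible during a phase, so we follow the flow
$$\mathbf x=\overline{\mathbf x}+\theta\chi_C$$
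instead, where $\chi_C$ is the unit flow around $C$. The number $\theta$ is $0$ at the start of the phase and moves continuously to $\delta$ in each Step 3. We call this movement a *push*. Part a) of the next lemma restates [10, Lemma 1], and the monotonicity in part c) goes back to [2].

**Lemma 1.** *Every run of the MBU SA on an MFP has the following properties.*

*a) The flow $\mathbf x$ is always feasible, and basis exchanges do not alter it. A push raises $\theta$ until a dart of $C$ is saturated, and such a dart belongs to $q$.*

*b) Throughout a phase $\theta\le\min\{\kappa,\sigma,\tau\}$. At its end $\theta$ equals $\kappa$, $\sigma$ or $\tau$, according as the last leaving arc is $p^*$, lies in $S$, or lies in $Z$.*

*c) No dual feasible arc becomes dual infeasible. There are at most $m$ phases, and in at most $n-2$ of them the driving arc enters the basis.*

Proof: a) Suppose that $\mathbf x$ is feasible. The residual capacity of each dart of $C$ is larger by $\theta$ in $\overline{\mathbf x}$ than in $\mathbf x$. Hence all these darts take part in the ratio test, and $\delta\ge\theta$. Raising $\theta$ to $\delta$ keeps $\mathbf x$ feasible and brings $q$ to its assigned bound. After the pivot all nonbasic arcs other than $p^*$ are at their assigned bounds, so $\mathbf x$ has the stated form for the new basis. If the phase has ended, $\mathbf x$ is the new basic solution.

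b) Inside $S$, the change of $\mathbf x$ since the start of the phase sends $\theta$ units from $s$ to $g$. Thus $\theta\le\sigma$. If $q$ lies in $S$ and there is no candidate, every dart from $S\setminus U$ to $U$ is saturated, so $\theta=\sigma$. The argument for $Z$ is symmetric, and the statements about $\kappa$ are clear.

c) The entry of a candidate leaves $S$ and $Z$ unchanged, and a flip makes $p^*$ dual feasible. When $p^*$ enters, the arcs that newly cross the cut are dual feasible because there was no candidate. Each phase therefore reduces the number of dual infeasible arcs.

It follows that the open dart of a dual infeasible arc has led from $S$ to $Z$ since the start, so its ends have never changed sides. When $p^*$ enters, $g$ or $h$ thus changes sides for the first time, and this node is neither $s$ nor $t$. ■

We cut the run after each entry of a driving arc and call the parts *epochs*. There are at most $n-1$ epochs, and $S$ and $Z$ stay fixed until the last pivot of each. Our variant plans a whole epoch at once, in three stages.

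**Perturbation.** We break ties in Step 3 by the usual perturbation technique [6]. Number the arcs $e_1,\dots,e_m$ with the initially basic ones first. Replace the bounds of $e_i$ by $l_{e_i}-\varepsilon^i$ and $u_{e_i}+\varepsilon^i$, where $\varepsilon>0$ is a symbolic infinitesimal. The starting basis stays feasible, because the flow on a basic arc $e_i$ changes only by powers higher than $\varepsilon^i$.

Setting $\varepsilon=0$ keeps $\mathbf x$ feasible and the leaving dart saturated. Candidates and dual infeasible arcs depend only on the basis. A perturbed run is therefore also a valid run for the original data.

In a perturbed flow the arcs that are not at a bound, including $(t,s)$, connect all nodes. Otherwise conservation across some cut would equate a real number with a nonempty sum of distinct terms $\pm\varepsilon^i$. So at most one arc of $T\cup\{p^*\}$ is at a bound at any time. At the start of a push this arc is $p^*$ or the arc that has just entered, and its dart on $C$ is not saturated. We obtain:

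**(N)** *Every push has positive length. When $q$ is selected, all other arcs of $T\cup\{p^*\}$ are strictly between their bounds. At the start of a phase this holds for all arcs of $T$.*

**Demands.** Fix any order of the arcs, and always drive the first dual infeasible one. Let $p_1,p_2,\dots$ be the dual infeasible arcs at the start of an epoch, in this order, with open darts $g_j\to h_j$.

By Lemma 1b, the amount $\theta_j$ sent in the $j$th phase of the epoch does not depend on the entering arcs. It is the most that can be sent along $g_j\to h_j$ in a feasible flow in which $p_1,\dots,p_{j-1}$ are flipped and the other arcs of $E$ between $S$ and $Z$ keep their values. By (N), the phase ends with a flip exactly if this amount saturates the dart. We can thus compute all amounts $\theta_1,\dots,\theta_k$ of the epoch in advance. The *demand* of $v\in S\setminus\{s\}$ is
$$b(v)=\sum_{j\le k:\ g_j=v}\theta_j .$$

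From now on we describe only the side $S$, and all arcs considered lie inside $S$. The side $Z$ is treated identically, with $t$ in place of $s$ and all darts reversed. We root the tree at $s$ and picture the root at the top.

**Target.** Consider the vectors $\mathbf x^*$ within the bounds for which $\mathbf x^*-\mathbf x$ has net inflow $b(v)$ at every $v\in S\setminus\{s\}$, where $\mathbf x$ is the flow at the start of the epoch. The flow defining $\theta_k$ gives one such vector. Among them choose one that lexicographically minimizes the numbers $|x^*_e-x_e|$ over the nonbasic arcs. This takes one maximum flow computation per arc.

This *target* $\mathbf x^*$ stays fixed during the epoch. At any moment, the net inflow of $\mathbf x^*-\mathbf x$ at $v\ne s$ is the part of $b(v)$ not yet delivered. We use the following terms.

- An arc is *loose* if $x^*_e$ is strictly between its bounds, and *tight* otherwise. The set of loose arcs is $F$.
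- If currently $x_e\ne x^*_e$, the *pending dart* of $e$ is the one that moves $x_e$ towards $x^*_e$.
- The *classes* are the node sets of the components of $(S,T\cap F)$.

**Lemma 2 (Target lemma).** *The set $F$ is a forest. At the start of the epoch the classes can be listed so that every pending dart of an arc outside $T\cap F$ leads to a strictly later class.*

Proof: A cycle in $F$ would contain a nonbasic arc. We could move $\mathbf x^*$ slightly around the cycle in either direction. One direction decreases $|x^*_e-x_e|$ on the first nonbasic arc of the cycle, contrary to the choice of $\mathbf x^*$.

Now contract the classes, and suppose that the pending darts of the arcs outside $T\cap F$ contain a directed cycle or a loop. Complete it to a cycle of $G$ with arcs of $T\cap F$. Subtracting a small flow around this cycle from $\mathbf x^*$ respects the bounds. The cycle contains a nonbasic arc, and $|x^*_e-x_e|$ decreases on all its nonbasic arcs, which is again a contradiction. A topological order gives the list. ■

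The algorithm maintains this list as classes split and merge.

**Algorithm 1** Primal MBU SA with targets

1. Take a primal feasible basis and perturb the bounds.
2. If no arc is dual infeasible, stop. If an epoch begins, compute the demands, targets and lists for both sides. Let $p^*$ be the first dual infeasible arc.
3. Push along $C$ to find $q$. If $q=p^*$ or there is no candidate, finish the phase and go to 2.
4. Remove $q$ from $T$. If $q$ is loose, *split* its class, placing the part inside $U$ immediately before the other part.
5. Let $Y$ be the first class contained in $U$.
   - If the pending dart of a tight arc enters $Y$, let this arc enter the basis.
   - Otherwise let $X$ be the last class from which a pending dart enters $Y$. Let the arc of this dart enter the basis, and *merge*: replace $X$ by $X\cup Y$ and delete $Y$ from the list.
6. Go to 3.

## 3. Comparison with the labelling variant

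The labels in [10] are distances to $g$ and from $h$. They are reset in each of up to $m$ phases, and this causes the extra factor of $m$. Lemma 1c suggests measuring distances from $s$ and to $t$ instead, so that they are reset only once per epoch.

After $q$ has been removed, call a dart inside $S$ *usable* if it is open or belongs to a tree arc. Let $d(v)$ be the distance from $s$ to $v$ along usable darts. The *labelling rule* chooses a candidate with open dart $v\to w$ for which $d(v)$ is least, and it acts symmetrically in $Z$. Its analysis within an epoch is that of Goldfarb and Hao [9].

**Proposition 1.** *With the labelling rule, the MBU SA needs at most $n^2m$ pivots from any primal feasible basis, for arbitrary driving arcs and arbitrary tie-breaking.*

Proof: Every usable path into $U$ contains the open dart of a candidate. So if $v\to w$ is chosen and $d(v)=k$, then $d(w)=k+1$ is the least label in $U$. Making $w\to v$ usable changes no label, and a leaving arc only loses a usable dart. Hence labels do not decrease during an epoch.

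As long as the chosen arc stays in the tree with upper end $v$, all nodes below it have label at least $k+1$. Indeed, a set attached later has larger labels than the node to which it is attached.

The arc can be turned over only if a set $U'\ni v$ is reattached through a node $w'$ below the arc. Since $w'$ has the least label in $U'$, both $v$ and $w$ then have label at least $k+1$. If the arc leaves without having been turned over, its open dart starts at $w$. In both cases, at its next entry its open dart starts at a node of label at least $k+1$.

As $0\le k\le n-3$, an arc enters as a candidate at most $n-2$ times per epoch. Including the last pivot of each phase, the total is at most $(n-1)(n-2)m+m\le n^2m$. ■

Algorithm 1 reduces the cost of an epoch from $O(nm)$ to $m+O(n\log n)$. A tight arc will enter only once. A loose arc may enter many times, because a push does not stop when that arc reaches its target value. Bounding these entries is the main task of the next section.

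## 4. Proving the upper bound

In the lemmas below we fix one epoch of Algorithm 1 and the side $S$. We first show that the rule is well defined ("order lemma") and dispose of the tight arcs ("subtree lemma"). Every entry of a loose arc is a merge. We compare two merges in the "uncrossing lemma" and count the merges inside a subtree of $F$ in the "main lemma".

**Lemma 3 (Order lemma).** *Every pending dart of an arc outside $T\cap F$ leads to a strictly later class. In line 5 some pending dart enters $Y$, and every such dart is the open dart of a candidate.*

Proof: The first statement holds initially by Lemma 2. A push affects only tree arcs. A tight tree arc has a pending dart at the start of the epoch, by (N), or when it enters. It keeps the same pending dart until it leaves, because its target is a bound. So pushes preserve the statement.

A loose leaving arc is saturated towards $U$, so its pending dart leaves $U$. This agrees with the order chosen in the split.

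Now consider line 5. Since $s\notin Y$, the net inflow of $\mathbf x^*-\mathbf x$ into $Y$ is nonnegative. If $Y=U$, it is positive: a candidate exists, so by (N) more flow will be delivered to $g\in U$. If $Y\ne U$, a tight tree arc joins $Y$ to a later class of $U$. By (N) this arc has a pending dart, which must leave $Y$. In both cases some pending dart enters $Y$.

Any such dart comes from an earlier class, and hence from $S\setminus U$. It is not saturated, so it does not belong to $q$. It is therefore the open dart of a candidate.

The entry of a tight arc does not change the list. In a merge, all pending darts entering $Y$ belong to loose arcs and start in $X$ or earlier. Only the chosen one starts in $X$, since $F$ is a forest. Pending darts leaving $Y$ end after $Y$, and thus after $X$. So the merge preserves the first statement. ■

A node becomes *spent* when it belongs to the class $Y$ of a merge, and it stays spent for the rest of the epoch. All other nodes, including $s$, are *fresh*. Let $\varphi(v)$ be the net inflow of $\mathbf x$ into $v$ on loose arcs, and let $\varphi(A)=\sum_{v\in A}\varphi(v)$.

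**Lemma 4 (Subtree lemma).** *a) A tight arc enters the basis at most once.*

*b) Once $v$ is spent, the arc to its parent is loose during every push, and $\varphi(v)$ never decreases.*

Proof: Call a tight tree arc *regular* if its pending dart points away from $s$ and every class below it is later than the class of its upper end. We claim that a regular arc stays regular until it leaves.

A split does not alter the relative order of nodes from different classes. It remains to consider line 5, where a merge moves only the nodes of $Y$, and moves them towards the front.

Suppose the regular arc lies inside $U$. Then $Y$ is not below it, because $Y$ is the first class of $U$. Reattaching $U$ through $Y$ therefore changes neither the direction of the arc nor the nodes below it, and none of these nodes moves in the list.

Suppose it lies outside $U$. It can gain descendants only if the entering dart starts below it. The new descendants are the nodes of $U$, and afterwards none of them precedes the start of that dart. This proves the claim.

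A regular arc can leave only when its pending dart becomes saturated. Then $x_e=x^*_e$, so the arc is never chosen again. An entering tight arc is regular, since the set below it is $U$ and its upper end precedes $Y$. This proves a).

Consider a merge with $v\in Y$. After it, every tight tree arc at $v$ leads down to classes of $U\setminus Y$, so by Lemma 3 it is regular with upper end $v$. A nonbasic tight arc at $v$ either has no pending dart or has one that leaves $v$. It therefore never enters, or enters as a regular arc with upper end $v$.

Hence the arc from $v$ to its parent is loose from now on. Any push that reaches $v$ arrives on a loose arc, so $\varphi(v)$ cannot decrease. ■

For the $i$th merge let $Y_i$ be the class $Y$, and let $B_i$ be the union of the classes preceding it just before the merge. At that moment a loose arc between different classes is at a bound, and its pending dart leads to the later class. Consequently:

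**(S)** *Every loose arc between different classes is saturated towards the earlier class.*

The next proof uses the kind of uncrossing that shows minimum cuts to be nested in parametric flow problems [8].

**Lemma 5 (Uncrossing lemma).** *Let $i<j$ and $c\in Y_i\cap Y_j$. Let $A$ be the component containing $c$ of the subforest of $F$ induced by $(B_i\cup Y_i)\setminus B_j$. Then $A\cap B_i$ contains a node that is fresh at merge $i$.*

Proof: Take a loose arc with exactly one end in $A$. Its other end lies outside $B_i\cup Y_i$ or inside $B_j$. By (S), in the first case the arc is saturated into $A$ at merge $i$. In the second case it is saturated out of $A$ at merge $j$. Either way, its contribution to $\varphi(A)$ is no larger at merge $j$ than at merge $i$.

Suppose that the lemma fails. Then all nodes of $A$ are spent after merge $i$, and by Lemma 4 none of their values $\varphi(v)$ decreases. It follows that each of these values is constant between the two merges. It also follows that every loose arc with exactly one end in $A$ carries the same flow at both merges. In particular, all these arcs are at a bound at merge $i$.

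By (N), the loose tree arcs connecting $Y_i$ are not at a bound at merge $i$. Since $c\in A$, we get $Y_i\subseteq A$.

The push following merge $i$ has positive length. It passes into $Y_i$ through the entering arc, which is the only loose tree arc with exactly one end in $Y_i$. Thus $\varphi(Y_i)$ increases, a contradiction. ■

For $K\subseteq S$, let $\Gamma(K)$ be the set of nodes outside $K$ that are adjacent to $K$ in $F$.

**Lemma 6 (Main lemma).** *Let $K$ be connected in $F$, and let $c\in K$. At most $2^{|\Gamma(K)|+1}|K|$ merges satisfy $c\in Y_i\subseteq K$.*

Proof: Call the set of fresh nodes of a class its *kernel*. Initially the kernels are the classes. A split cuts at most one kernel in two. A merge destroys the kernel of $Y$ and leaves the others unchanged. So kernels are connected in $F$, and they never grow. By Lemma 4b, the top node of a class belongs to its kernel during every push.

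Group the merges in question by the set $B_i\cap\Gamma(K)$. It suffices to show that a group has at most $2|K|$ members. Renumber the merges of one group as $1,\dots,k$ in order of time.

For $i<k$, apply Lemma 5 to merges $i$ and $i+1$. The set $(B_i\cup Y_i)\setminus B_{i+1}$ avoids $\Gamma(K)$, so $A\subseteq K$. We obtain a node $v_i\in K$ that is fresh and precedes $c$ at merge $i$, but does not precede $c$ at merge $i+1$. Here "precedes" means lying in a strictly earlier class. Let $Q_i$ be the intersection of $K$ with the kernel containing $v_i$ at merge $i$.

Any two of the nonempty sets $Q_1,\dots,Q_{k-1}$ are nested or disjoint. Such a family has at most $2|K|-1$ distinct members, so it remains to show that the sets are distinct.

Suppose that $Q_i=Q_j$ with $i<j$. Then at merge $j$ the node $v_i$ is still fresh and precedes $c$ again. So some list operation between merges $i+1$ and $j$ makes $v_i$ precede $c$. A merge cannot do this, as it moves no node that stays fresh, and it moves the others only towards the front. The operation is therefore a split of a class containing both nodes, with $v_i$ in the lower part and $c$ in the upper part.

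The leaving arc of this split lies on the path of $F$ from $v_i$ to $c$, so both its ends are in $K$. It also lies on the path from $v_i$ to the top node of the class, so both its ends are in the kernel containing $v_i$. The split thus separates two nodes of $Q_i$. They cannot belong to one kernel at merge $j$, which contradicts $Q_i=Q_j$. ■

We now sum the main lemma over a recursive decomposition of $F$. Decompositions of logarithmic depth whose pieces have at most two neighbours are known, for example as Steiner-closed search trees [5]. We include the construction to obtain the constant.

**Theorem 1.** *From any primal feasible basis of an MFP with finite bounds, and for any fixed order of the driving arcs, Algorithm 1 reaches an optimal basis in at most*
$$nm+14n^2\log_2 n$$
*pivots of the MBU SA. It runs in strongly polynomial time.*

Proof: Fix an epoch and the side $S$. The first *pieces* are the components of $(S,F)$. Given a piece $K$, let $z$ be a centroid of it, so that every component of $K-z$ has at most $|K|/2$ nodes. If $|\Gamma(K)|\le1$, the *centre* of $K$ is $z$. If $\Gamma(K)=\{w_1,w_2\}$, the centre is the node closest to $z$ on the path of $F$ from $w_1$ to $w_2$. The components left after deleting the centre from $K$ are the *children* of $K$, and they are again pieces.

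A child is adjacent to the centre and to at most one node of $\Gamma(K)$, so every piece has at most two neighbours. A child of a piece with at most one neighbour has at most half the size of that piece. The same holds for any child that itself has two neighbours, because such a child does not contain $z$.

Each node therefore lies in one piece without neighbours, in at most $\log_2 n$ pieces with one neighbour, and in at most $\log_2 n$ pieces with two.

Each set $Y_i$ is connected in $F$, so it contains the centre of the smallest piece containing it. By Lemma 6, the number of merges is at most
$$\sum_K 2^{|\Gamma(K)|+1}|K|\le |S|\,(2+4\log_2 n+8\log_2 n)\le 14|S|\log_2 n .$$

Adding the side $Z$ and using Lemma 4a, at most $m+14n\log_2 n$ candidates enter during an epoch. Every other pivot ends a phase. By Lemma 1c the total number of pivots is at most
$$(n-1)(m+14n\log_2 n)+m\le nm+14n^2\log_2 n .$$
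The last basis is primal and dual feasible, and hence optimal.

An epoch needs $O(m)$ maximum flow computations. The Edmonds–Karp algorithm [7] performs them with polynomially many additions, subtractions and comparisons. These operations apply directly to polynomials in $\varepsilon$ of degree at most $m$. The remaining work per pivot is clearly polynomial. ■

## 5. Proving the lower bound

During a phase, the other dual infeasible arcs cannot change their flow. We use this to force each phase through a dense subnetwork, in a pattern far from that of every other phase.

Let $N=2^\rho\ge8$, and let $r$ be an integer with $\sqrt N\le r<N$. Choose distinct nonzero vectors $z_1,\dots,z_r\in\mathbb F_2^\rho$, and consider the Hadamard sets
$$H_i=\{v\in\mathbb F_2^\rho:\langle z_i,v\rangle=1\}.$$
We have $|H_i|=N/2$, and $|H_i\setminus H_k|=N/4$ for $i\ne k$. All lower bounds in the construction are zero.

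A *core* has node set $\mathbb F_2^\rho$, with an arc of capacity $1$ for each ordered pair of distinct nodes. Each of these nodes has an arc of capacity $N/2$ to $t$. The core also has *selector* nodes $a_1,\dots,a_r$, where $a_i$ has an arc of capacity $N$ to every node of $H_i$.

A core can carry $N^2/2$ units from any one selector $a_i$ to $t$. To do so, saturate the arcs leaving $a_i$, the unit arcs leaving $H_i$, and all arcs from the core to $t$.

The network contains two cores, with selectors $a_i$ and $a'_j$. For each pair $(i,j)\in\{1,\dots,r\}^2$ it also contains a *gadget* with three new nodes $g,h_1,h_2$ and the following arcs, for $k=1,2$:

| arc | capacity |
|---|---|
| $(s,g)$ | $2N^2-1/3$ |
| $(g,h_k)$ | $2N^2$ |
| $(h_k,t)$ | $N^2$ |
| $(h_k,a_i)$ and $(h_k,a'_j)$ | $N^2/2$ |

We start from the zero flow. The set $S$ consists of $s$ and all the nodes $g$, joined by the arcs $(s,g)$. On the remaining nodes we take any spanning tree.

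**Lemma 7 (Forcing lemma).** *Every run of the MBU SA from this basis has exactly one phase for each gadget. At the end of the phase of gadget $(i,j)$, every unit arc leaving $H_i$ in the first core carries at least $2/3$, and every unit arc entering $H_i$ carries at most $1/3$. The same holds for $H_j$ in the second core.*

Proof: We show by induction that the following holds between phases. The set $S$ consists of $s$ and the nodes $g$ of the unused gadgets. The arcs at these nodes $g$ carry no flow. The arcs $(s,g)$ of the used gadgets are saturated.

In this state the dual infeasible arcs are exactly the arcs $(g,h_k)$ of the unused gadgets. By symmetry, let the driving arc be $(g,h_1)$ in gadget $(i,j)$. Then $\kappa=2N^2$ and $\sigma=2N^2-1/3$.

We also have $\tau\ge2N^2$. Indeed, each used gadget lies in $Z$ and can send all its inflow directly to $t$, through both of its nodes $h_k$. This frees the cores. The present node $h_1$ can then send $N^2$ units directly to $t$, and $N^2/2$ units through each core.

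By Lemma 1b the phase ends with $\theta=\sigma$, and its last leaving arc lies in $S$. This arc must be $(s,g)$, so only $g$ changes sides. This completes the induction.

At the end of the phase $h_1$ receives $2N^2-1/3$ units, while its outgoing arcs have total capacity $2N^2$. Hence $a_i$ sends at least $N^2/2-1/3$ units into $H_i$. At most $N^2/4$ units go directly from $H_i$ to $t$, so the net outflow of $H_i$ on unit arcs is at least $N^2/4-1/3$. Exactly $N^2/4$ unit arcs leave $H_i$, and the stated inequalities follow. The second core is treated in the same way. ■

**Theorem 2.** *For all $4\le n_0\le m_0\le n_0^2$ there is an MFP without parallel arcs, with $n=\Theta(n_0)$ nodes and $m=\Theta(m_0)$ arcs, and a primal feasible basis from which every run of the MBU SA needs at least $nm/1296$ pivots.*

Proof: Two consecutive phases belong to different gadgets. Assume that their first indices $i$ and $k$ differ; otherwise use the second core.

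There are $N^2/8$ unit arcs between $H_i\setminus H_k$ and $H_k\setminus H_i$, counting both directions. By Lemma 7, all of them change their flow during the later phase. They span $N/2$ nodes, so fewer than $N/2$ of them are basic when that phase begins. None of them is the driving arc, so each of the others must enter the basis. The phase therefore has at least $N^2/8-N/2\ge N^2/16$ pivots.

Since $r\ge3$, the run has at least $(r^2-1)N^2/16\ge r^2N^2/18$ pivots. The size of the network satisfies
$$3r^2\le n=3r^2+2N+2r+2\le6r^2,\qquad 2N^2\le m=9r^2+2N^2+rN\le12N^2 .$$
Thus $r^2N^2/18\ge nm/1296$.

Finally, let $N$ be the power of two in $[4\sqrt{m_0},8\sqrt{m_0})$, and let $r=\lceil3\sqrt{n_0}\,\rceil$. Then $N\ge8$ and $\sqrt N\le r<N$, and the network has the required size. ■

## 6. Conclusions and further directions

We have lowered the pivot bound of the primal MBU SA for maximum flow from $2nm^2$ to $nm+14n^2\log_2 n$. For $n\log n\le m\le n^2$, no variant that must accept an arbitrary primal feasible basis can improve this by more than a constant factor. Theorem 2 does not apply to methods that choose their own starting basis.

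Three questions remain open. The first is to close the logarithmic gap for very sparse networks. The second is whether a rule without auxiliary maximum flow computations can attain $O(nm)$ pivots, where Proposition 1 gives $n^2m$. The third is whether the bound of Theorem 1 can be attained when an adversary reveals the driving arcs one at a time.
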